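# The cost of a singular iteration matrix in a three-term conjugate gradient method for symmetric equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derivative-free algorithm of Liu and Feng for nonlinear symmetric equations uses a three-term direction of Liu and Li, whose iteration matrix is symmetric. This matrix is also singular, so the sufficient descent property attributed to it fails. We ask how many iterations the singularity costs. Suppose that the Jacobian has its eigenvalues in $[m,M]\subset(0,\infty)$, and let $\kappa=M/m$. We prove that the Liu–Li method with Wolfe steps, restarted when its direction vanishes, needs
$$\Theta\Big(\kappa\,\frac{\log\kappa}{\log\log\kappa}\,\log\frac1\varepsilon\Big)$$
iterations in the worst case to reach relative accuracy $\varepsilon$. Here the Wolfe parameters are fixed, $\kappa$ is large, $\varepsilon$ is small, and the worst case is over all dimensions, problems and accepted steps. For the error in the potential, the factor $\log\kappa/\log\log\kappa$ disappears if the equations are linear, if the line search is exact, or if one rank-one term is added to the matrix. For nonsingular, possibly indefinite Jacobians and a bounded level set, we prove that the Liu–Feng algorithm converges after two small changes.

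**Keywords:** Nonlinear symmetric equations, Conjugate gradient method, Wolfe line search, Worst-case complexity.

## 1. Introduction

We consider the system
$$F(x)=0,\tag{1.1}$$
where $F:R^n\to R^n$ is continuously differentiable and has a symmetric Jacobian $J(x)$. Thus $F=\nabla f$ for a potential $f$.

Li and Fukushima [3] observed that symmetry allows the gradient of $\frac12\|F\|^2$ to be approximated by a difference of values of $F$. Conjugate gradient methods based on this observation were given by Li and Wang [4], Zhou and Shen [5], and Liu and Feng [1]. Recently, Su, Zhang and Zhao [6] obtained dimension-free bounds for uniformly nonsingular Jacobians by a proximal method.

The method of [1] is distinguished by its symmetric iteration matrix, due to Liu and Li [2]:
$$A_{k+1}=\Big(I-\frac{d_ky_k^T}{d_k^Ty_k}\Big)\Big(I-\frac{y_kd_k^T}{d_k^Ty_k}\Big).\tag{1.2}$$
The analysis in [1] rests on the inequality $g^TA_{k+1}g\ge u\|g\|^2$ for the current gradient approximation $g$ and a constant $u>0$. But $A_{k+1}y_k=0$, and this inequality is false (Remark 2.1). Up to scaling, (1.2) is the memoryless BFGS matrix of Perry [7] and Shanno [8] without the rank-one term that makes it positive definite. This raises a question that we have not found in the literature: *what is lost by omitting that term?*

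We answer it for positive definite Jacobians and the direction $-A_kF(x_k)$ of [2]. Let $N_\kappa$ be the least positive integer with $N_\kappa^{N_\kappa}\ge\kappa$, so that $N_\kappa\sim\log\kappa/\log\log\kappa$.

- With arbitrary Wolfe steps, and a restart if the direction vanishes, $O(\kappa N_\kappa\log(1/\varepsilon))$ iterations suffice (Theorem 3.1).
- This order is attained in high dimension, for every fixed pair of Wolfe parameters (Theorem 4.1).
- With the rank-one term, with exact steps, or for affine $F$, the error in $f$ is reduced by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations (Theorem 3.2).

The closest work known to us is that of Das Gupta, Freund, Sun and Taylor [9]. They treat exact line searches, under which the present method is the Polak–Ribière–Polyak (PRP) method. Their contraction factor $((\kappa^2-1)/(\kappa^2+1))^2$ per step gives $O(\kappa^2\log(1/\varepsilon))$ iterations, and Theorem 3.2 lowers this to $O(\kappa\log(1/\varepsilon))$. Matching bounds for full BFGS on convex functions are studied in [10]. We know of no earlier matching bounds for a conjugate gradient method with general Wolfe steps. Our bounds count iterations of this particular method; accelerated gradient methods need only $O(\sqrt\kappa\log(1/\varepsilon))$.

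The use of a product of one-step estimates together with the arithmetic–geometric mean inequality goes back to the analysis of BFGS by Powell [11]; see also [12]. The lower bound uses the interpolation theorem of Taylor, Hendrickx and Glineur [13].

Section 2 states the algorithms. Section 3 proves the upper bounds and the convergence of a corrected form of the algorithm of [1]. Section 4 constructs the worst-case problems. We use the Euclidean norm and write $F_k=F(x_k)$, $J_k=J(x_k)$, $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $u_k=d_k/\|d_k\|$.

## 2. Algorithm

If $d_k^Ty_k\ne0$, then $A_{k+1}=P_k^TP_k$, where
$$P_k=I-\frac{y_ku_k^T}{u_k^Ty_k}$$
is the projection onto $u_k^\perp$ along $y_k$. For $h\perp u_k$ we have $\|P_k^Th\|^2=\|h\|^2+(y_k^Th)^2/(y_k^Tu_k)^2$. Hence
$$\|h\|\le\|P_k^Th\|\le\frac{\|y_k\|}{|u_k^Ty_k|}\,\|h\|,\qquad h\perp u_k.\tag{2.1}$$

Fix $0<c_1<c_2<1$. A step $x_{k+1}=x_k+\alpha_kd_k$, $\alpha_k>0$, is called *admissible* if
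$$F_{k+1}^Td_k\ge c_2F_k^Td_k\tag{2.2}$$
and at least one of the following holds:
$$\text{(a) } f_{k+1}\le f_k+c_1F_k^Ts_k,\qquad\text{(b) } F_{k+1}^Td_k\le0.\tag{2.3}$$
Case (a) is the Wolfe line search. Case (b) needs only values of $F$ and includes the exact line search.

**Algorithm 2.1**

- Step 0: Choose $x_0$, and set $d_0=-F_0$ and $k=0$.
- Step 1: If $F_k=0$, stop. Otherwise take an admissible step to $x_{k+1}$.
- Step 2: Set $y_k=F_{k+1}-F_k$ and $d_{k+1}=-A_{k+1}F_{k+1}$. If this vector is zero, restart with $d_{k+1}=-F_{k+1}$.
- Step 3: Increase $k$ by one and go to Step 1.

For indefinite Jacobians, [1] applies the same matrix to $\varphi=\frac12\|F\|^2$. The following version differs from [1] in two respects. It contains a restart, and its difference parameter $\lambda_k$ tends to zero, whereas [1] takes $\lambda_k=\alpha_{k-1}$.

**Algorithm 2.2**

- Step 0: Choose $x_0$, numbers $\sigma,\omega\in(0,1)$, and positive sequences with $\lambda_k\to0$ and $\sum\eta_k\le\eta<\infty$. Set $k=0$.
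- Step 1: If $F_k=0$, stop. Otherwise set $g_k=(F(x_k+\lambda_kF_k)-F_k)/\lambda_k$.
- Step 2: Set $d_k=-A_kg_k$, with $y_{k-1}=F(x_{k-1}+F_k-F_{k-1})-F_{k-1}$. If $k=0$, or if this vector is undefined or zero, restart with $d_k=-g_k$.
- Step 3: Let $\alpha_k$ be the largest $\alpha\in\{1,\omega,\omega^2,\dots\}$ with $\varphi(x_k+\alpha d_k)\le\varphi(x_k)-\sigma\|\alpha d_k\|^2+\eta_k$. Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

**Remark 2.1.** The restart cannot be omitted. Take $F(x)=x/2$ and $x_0\ne0$ in the algorithm of [1]. Then $x_1=(1-\alpha_0/4)x_0\ne0$, and $g_1$ is parallel to $y_0$. Thus $d_1=0$ and $d_2$ is undefined. Inequality (2.15) and Theorem 3.1 of [1] therefore fail as stated.

## 3. Global Convergence

Except in Theorem 3.3, we make the following assumption.

**Assumption H.** There are constants $0<m\le M$ such that $mI\preceq J(x)\preceq MI$ for all $x\in R^n$.

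Let $\kappa=M/m$ and $f_*=\min f$. We use the standard inequalities
$$\|F(x)\|^2\ge2m(f(x)-f_*),\qquad m\|s_k\|^2\le s_k^Ty_k,\qquad\|y_k\|^2\le Ms_k^Ty_k,$$
$$f_k-f_{k+1}\ge-F_{k+1}^Ts_k+\frac{\|y_k\|^2}{2M}.$$
The bounds below are trivial once the algorithm has stopped, so we assume that the residuals involved are nonzero. Define
$$p_k=-F_k^Tu_k,\qquad\tau_k=\frac{y_k^Tu_k}{p_k},\qquad z_k=\frac{y_k}{\tau_k},\qquad h_{k+1}=P_kF_{k+1},\qquad\Delta_k=f_k-f_{k+1}.$$
Unless there is a restart, $-F_{k+1}^Td_{k+1}=\|h_{k+1}\|^2>0$. Thus $p_k>0$ for every $k$, and (2.2) gives $\tau_k\ge1-c_2$. Put
$$c=\min\{c_1(1-c_2),\,(1-c_2)^2/2\}.$$

**Lemma 3.1.** *Let Assumption H hold. Every admissible step along a descent direction satisfies*
$$h_{k+1}=F_k+z_k,\qquad p_k\le\|z_k\|\le\sqrt\kappa\,p_k,\qquad\Delta_k\ge\frac cM\|z_k\|^2.\tag{3.1}$$
*In Algorithm 2.1 we also have*
$$p_{k+1}\ge\frac{p_k\|h_{k+1}\|}{\|z_k\|}.\tag{3.2}$$

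**Proof.** Since $P_ky_k=0$, we have $h_{k+1}=P_kF_k=F_k+z_k$. Next, $z_k^Tu_k=p_k$, so
$$1\le\frac{\|z_k\|^2}{p_k^2}=\frac{\|y_k\|^2\|s_k\|^2}{(s_k^Ty_k)^2}\le\kappa.$$
In case (2.3a),
$$\tau_k^2\|z_k\|^2\le Ms_k^Ty_k=M\tau_kp_k\|s_k\|\le M\tau_k\Delta_k/c_1.$$
In case (2.3b), $\Delta_k\ge\tau_k^2\|z_k\|^2/(2M)$. This proves (3.1).

If $h_{k+1}=0$, then (3.2) is trivial. Otherwise $p_{k+1}=\|h_{k+1}\|^2/\|P_k^Th_{k+1}\|$, and (3.2) follows from (2.1). ∎

By (3.1), a step with little decrease has a small $z_k$. By (3.2), such a step multiplies the slope $p_k$ by a large factor. This cannot go on for long.

**Lemma 3.2.** *Let Assumption H hold, let $N=N_\kappa$, and let $G=\min_{k\le j\le k+N}\|F_j\|$. Then Algorithm 2.1 satisfies*
$$f_k-f_{k+N+1}\ge\frac{cG^2}{4M}.\tag{3.3}$$

**Proof.** By (3.1), it suffices to show that $\sum_{j=k}^{k+N}\|z_j\|^2\ge G^2/4$. Suppose not. Then $\|h_{j+1}\|\ge\|F_j\|-\|z_j\|>G/2$ for $k\le j\le k+N$. By Lemma 3.1,
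$$p_{k+1}>\frac{G}{2\sqrt\kappa},\qquad p_{j+1}\ge\frac{G\,p_j}{2\|z_j\|}\quad(k<j<k+N),\qquad\|z_{k+N}\|\ge p_{k+N}.$$
Multiplying these inequalities and squaring gives
$$\prod_{j=k+1}^{k+N}\frac{4\|z_j\|^2}{G^2}>\frac1\kappa.$$
The $N$ factors have sum less than $1$, so their product is less than $N^{-N}\le1/\kappa$. This is a contradiction. ∎

**Theorem 3.1.** *Let Assumption H hold. Then Algorithm 2.1 satisfies*
$$f_k-f_*\le\Big(1+\frac{c}{2\kappa}\Big)^{-\lfloor k/(N_\kappa+1)\rfloor}(f_0-f_*).\tag{3.4}$$
*Moreover, for $0<\varepsilon\le1/2$ it reaches $\|F_k\|\le\varepsilon\|F_0\|$ within $C\kappa N_\kappa\log(1/\varepsilon)$ iterations, where $C$ depends only on $c_1,c_2$.*

**Proof.** The values $f_j$ decrease, so $G^2\ge2m(f_{k+N+1}-f_*)$ in (3.3). This gives (3.4).

After $O(\kappa\log(1/\varepsilon))$ blocks of $N_\kappa+1$ steps, we therefore have
$$f_k-f_*\le\varepsilon^2(f_0-f_*)\le\frac{\varepsilon^2\|F_0\|^2}{2m}.$$
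By (3.3), each further block in which all residuals exceed $\varepsilon\|F_0\|$ decreases $f$ by at least $c\varepsilon^2\|F_0\|^2/(4M)$. There are at most $2\kappa/c$ such blocks. ∎

The factor $N_\kappa$ can arise only when a singular matrix, an inexact search and a nonlinear map occur together.

**Theorem 3.2.** *Let Assumption H hold.*

*(i) If $A_{k+1}$ is replaced in Algorithm 2.1 by the scaled memoryless BFGS matrix $A_{k+1}+\|y_k\|^2s_ks_k^T/(s_k^Ty_k)^2$, then $f_k-f_*\le e^{-ck/(2\kappa)}(f_0-f_*)$.*

*(ii) With exact line searches, Algorithm 2.1 is the PRP method, and $f_k-f_*\le e^{-k/(4\kappa)}(f_0-f_*)$.*

*(iii) If $F$ is affine, then Algorithm 2.1 satisfies $f_{k+2}-f_*\le(1-c/\kappa)(f_k-f_*)$.*

**Proof.** (i) Put $K=\|z_k\|/p_k$ and $a=K|u_k^TF_{k+1}|=\|F_{k+1}-h_{k+1}\|$. The new direction is
$$d_{k+1}=-P_k^Th_{k+1}-K^2(u_k^TF_{k+1})u_k.$$
Thus $-F_{k+1}^Td_{k+1}=\|h_{k+1}\|^2+a^2$, and $\|d_{k+1}\|\le K(\|h_{k+1}\|+a)$ by (2.1). It follows that
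$$p_{k+1}\ge\frac{\|h_{k+1}\|+a}{2K}\ge\frac{\|F_{k+1}\|}{2K},\qquad\text{so}\qquad\frac{p_{k+1}}{\|F_{k+1}\|}\ge\frac{p_k}{\|F_k\|}\cdot\frac{\|F_k\|}{2\|z_k\|}.$$
Since $p_0=\|F_0\|$ and $p_k\le\|F_k\|$, we obtain $\prod_{j<k}(2\|z_j\|/\|F_j\|)\ge1$. Hence $\sum_{j<k}\|z_j\|^2/\|F_j\|^2\ge k/4$. By (3.1),
$$\Delta_j\ge\frac{2c}{\kappa}\,\frac{\|z_j\|^2}{\|F_j\|^2}\,(f_j-f_*),$$
and the claim follows from $1-t\le e^{-t}$.

(ii) Here $u_k^TF_{k+1}=0$ and $d_k^Ty_k=\|F_k\|^2$. Both matrices therefore give the PRP direction. Since $\tau_k=1$, the proof of (i) applies with $c=1/2$.

(iii) Now $P_k^T$ is an orthogonal projection for the inner product defined by $J$. If $h_{k+1}\ne0$, then $d_{k+1}^TJd_{k+1}\le M\|h_{k+1}\|^2$, and (2.2) gives $\alpha_{k+1}\ge(1-c_2)/M$. As $f$ is quadratic, (2.3) gives
$$\Delta_{k+1}\ge\min\{c_1,\tfrac12\}\,\alpha_{k+1}\|h_{k+1}\|^2\ge\frac cM\|h_{k+1}\|^2.$$
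The resulting bound also holds if $h_{k+1}=0$. Since $F_k=h_{k+1}-z_k$, we get $\Delta_k+\Delta_{k+1}\ge c\|F_k\|^2/(2M)\ge(c/\kappa)(f_k-f_*)$. ∎

We finish this section with the indefinite case, for which we prove convergence but no rate.

**Theorem 3.3.** *Suppose that $\Omega=\{x:\varphi(x)\le\varphi(x_0)+\eta\}$ is bounded and that $J$ is nonsingular on $\Omega$. Then Algorithm 2.2 either stops at a solution or satisfies $F_k\to0$.*

**Proof.** Step 3 is well defined because $\eta_k>0$. It shows that $x_k\in\Omega$, that $s_k\to0$, and that $\varphi(x_k)$ converges. Suppose that the limit is positive.

The Jacobian is uniformly continuous on bounded sets and uniformly nonsingular on $\Omega$. Hence $g_k=J_kF_k+o(1)=\nabla\varphi(x_k)+o(1)$. For large $k$, the vectors $g_k$ are thus bounded and bounded away from zero, and $g_{k+1}-g_k\to0$. Also $s_k\ne0$ and $y_k=\|s_k\|(J_k^2u_k+o(1))$. So $u_k^Ty_k>0$, and $\|y_k\|/(u_k^Ty_k)$ is bounded.

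Put $h_k=g_k$ at a restart and $h_k=P_{k-1}g_k$ otherwise. By (2.1), for large $k$,
$$g_k^Td_k=-\|h_k\|^2,\qquad\|h_k\|\le\|d_k\|\le C\|h_k\|\le C'.$$
If $\|h_k\|\ge\epsilon>0$ along a subsequence, then eventually $\nabla\varphi(x_k)^Td_k\le-\epsilon^2/2$ on it. Uniform continuity of $\nabla\varphi$ near $\Omega$ then bounds $\alpha_k$ away from zero, contrary to $s_k\to0$.

Hence $h_k\to0$, and there are only finitely many restarts. Since $|u_k^Tg_k|\le\|h_k\|$, we get $u_k^Tg_{k+1}\to0$. Therefore
$$g_{k+1}=h_{k+1}+\frac{u_k^Tg_{k+1}}{u_k^Ty_k}\,y_k\to0,$$
which is a contradiction. ∎

## 4. Worst-Case Problems

We now show that Theorem 3.1 is sharp. We prescribe the points, the values of $f$ and the vectors $r=-F$, and interpolate afterwards.

The trajectory runs through stages. In each stage the method makes $N$ exact steps of very little benefit, while its slope grows geometrically. One inexact step then makes the residual almost parallel to $y_k$. Because the matrix annihilates $y_k$, the next direction is a new coordinate vector with a tiny slope. A long step along it leads to the next stage.

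Choose constants, depending only on $c_1,c_2$, such that
$$c_1<\nu<\beta<c_2<\nu'<1,\qquad1<B\le2,\qquad c_1B\le\nu,\qquad c_2B<\nu'.$$
Put $\theta=\min\{(\beta-\nu)/4,\nu/32\}$, and choose $C_0\ge2$ with $e^{1/C_0}\le B$. In this section $C$ denotes various positive constants that depend only on $c_1,c_2$.

Let $\gamma>0$ be small, with $\gamma^2\le\min\{1/4,\,c_2-\beta,\,c_2/2\}$, and put $\rho=\sqrt{1-\gamma^2}$. Let $N\ge1$ be the largest integer with $6\gamma(C_0N)^{N+1}\le1-\beta$. Then
$$N\sim\frac{\log(1/\gamma)}{\log\log(1/\gamma)}\qquad(\gamma\to0).\tag{4.1}$$
With $T=C_0N$, define, for $0\le i\le N$,
$$b_i=(1+1/T)^i,\qquad b=b_N,\qquad t_{-1}=0,\qquad t_0=\frac{\gamma b}{\rho(1-\beta)},\qquad t_i-t_{i-1}=t_0T^i.$$
Let $w_i=\theta/N$ for $i<N$ and $w_N=\theta$. Since $\gamma\le t_0\le3\gamma/(1-\beta)$, we have
$$1\le b_i\le B,\qquad t_i-t_{i-1}\ge\gamma,\qquad t_i\le2(t_i-t_{i-1}),\qquad t_N\le1/T,\qquad\sum_iw_i=2\theta.\tag{4.2}$$

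**Problem 4.1.** Let $K\ge1$, and let $e_0,\dots,e_{K+1},v_{K+1}$ be an orthonormal basis of $R^{K+3}$. Define $v_j=\gamma e_{j+1}+\rho v_{j+1}$ for $j=K,\dots,0$. Then $v_j$ is a unit vector orthogonal to $e_0,\dots,e_j$, and
$$v_j^Te_{l+1}=\gamma\rho^{l-j},\qquad v_j^Tv_l=\rho^{l-j}\qquad(l\ge j).$$

For $1\le j\le K$, stage $j$ has the points $x_{j,0},\dots,x_{j,N+1}$. The residuals and the *short steps* $s_{j,i}=x_{j,i+1}-x_{j,i}$ are
$$r_{j,i}=\rho^jb_i(v_j-t_{i-1}e_j),\qquad s_{j,i}=\rho^jw_i\,\frac{e_j+t_iv_j}{t_i-t_{i-1}},\qquad0\le i\le N.\tag{4.3}$$
Stage $0$ has only the starting point $x_{0,N}=0$ and the point $x_{0,N+1}$. Its data are $r_{0,N}=bv_0$ and the short step $s_{0,N}=w_Nv_0$.

For every $j$, put
$$\bar u_j=\frac{s_{j,N}}{\|s_{j,N}\|},\qquad\chi_j=\bar u_j^Te_{j+1}=\gamma\,\bar u_j^Tv_j\in(0,\gamma],\qquad\bar\tau_j=\Big(1-\frac\beta b\Big)(1-\chi_j^2).$$
The last residual of the stage is
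$$r_{j,N+1}=(1-\bar\tau_j)r_{j,N}+\rho^j\gamma(b-\beta)(e_{j+1}-\chi_j\bar u_j).\tag{4.4}$$
For $j<K$, the *long step* $s_{j,N+1}=\rho^j\gamma^{-1}e_{j+1}$ leads from $x_{j,N+1}$ to $x_{j+1,0}$.

The value of $f$ starts at $0$. It decreases by $\nu'\rho^{2j}w_i$ along the short step $s_{j,i}$, and by $\nu\rho^{2j}$ along the long step $s_{j,N+1}$. We also number the points consecutively as $x_0,x_1,\dots$, with data $r_k$ and $f_k$.

We record three consequences of these definitions. Substituting $\bar u_j=(\bar u_j^Te_j)e_j+(\chi_j/\gamma)v_j$ into (4.4) gives
$$r_{j,N+1}=\rho^j\big(\beta v_j+\gamma(b-\beta)e_{j+1}-a_je_j\big),\qquad a_j\ge0.\tag{4.5}$$
Together with (4.2)–(4.4), this shows that every residual of stage $j$ satisfies
$$r=\rho^j(av_j+a'e_{j+1}-a''e_j),\quad a\ge\beta,\quad a',a''\ge0,\qquad\beta\rho^j\le\|r\|\le4\rho^j.\tag{4.6}$$
Every short step satisfies
$$s_{j,i}=\rho^j(\xi e_j+\zeta v_j),\qquad0\le\xi\le w_i/\gamma,\qquad0\le\zeta\le2w_i.\tag{4.7}$$

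**Lemma 4.1.** *The data of Problem 4.1 form a run of Algorithm 2.1 without restarts. Every step satisfies (2.2), (2.3a) and (2.3b).*

**Proof.** We first check the line search. For a short step, $r_{j,i}^Ts_{j,i}=\rho^{2j}b_iw_i$. For a long step, (4.5) gives $r_{j,N+1}^Ts_{j,N+1}=\rho^{2j}b$. So all steps are descent steps, and (2.3a) follows from $c_1B\le\nu<\nu'$.

After every step other than $s_{j,N}$, the new residual is orthogonal to the step. In the remaining case, (4.4) gives
$$r_{j,N+1}^Ts_{j,N}=(1-\bar\tau_j)\,r_{j,N}^Ts_{j,N},\qquad0\le1-\bar\tau_j\le\beta+\gamma^2\le c_2.\tag{4.8}$$
This proves (2.2) and (2.3b).

We now check the directions. The first step is a positive multiple of $r_0$, as required.

At $x_{j,N+1}$, put $\lambda=\rho^j\gamma b/(1-\chi_j^2)$ and $h=\lambda(e_{j+1}-\chi_j\bar u_j)$. Then (4.4) reads $r_{j,N+1}=r_{j,N}+\bar\tau_j(h-r_{j,N})$, so $y$ is parallel to $h-r_{j,N}$. As $h\perp\bar u_j$, it follows that $Pr_{j,N+1}=h$. Moreover,
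$$h^Te_{j+1}=\rho^j\gamma b=r_{j,N}^Te_{j+1},$$
so $y\perp e_{j+1}$ and $P^Te_{j+1}=e_{j+1}$. Since $P^T\bar u_j=0$, the direction is $P^Th=\lambda e_{j+1}$, as required.

At $x_{j,i}$ with $j\ge1$ and $i\le N$, the residual $r$ is orthogonal to the preceding step. So the direction is $P^Tr$. It is a descent direction, it is orthogonal to $y$, and it lies in the plane spanned by $r$ and the preceding step. This plane is $\operatorname{span}\{e_j,v_j\}$, and $y$ is not orthogonal to it. It therefore suffices to check that $y\perp e_j+t_iv_j$. For $i=0$, (4.5) gives
$$(r_{j-1,N+1}-r_{j,0})^T(e_j+t_0v_j)=\rho^{j-1}\big(\gamma b-t_0\rho(1-\beta)\big)=0.$$
For $1\le i\le N$,
$$(r_{j,i}-r_{j,i-1})^T(e_j+t_iv_j)=\rho^jt_0\big(b_iT^i-b_{i-1}(T^i+T^{i-1})\big)=0.\qquad∎$$

**Lemma 4.2.** *There is $c_0\in(0,1/2]$, depending only on $c_1,c_2$, such that for all $k,l$,*
$$Q_{kl}:=f_l-f_k+r_k^T(x_l-x_k)\ge c_0\big(\|r_l-r_k\|^2+\gamma^2\|x_l-x_k\|^2\big).\tag{4.9}$$

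**Proof.** We write $Q_{kl}$ as a sum over the steps between the two points:
$$Q_{kl}=\sum_{q=k}^{l-1}(r_k^Ts_q-\Delta_q)\quad(k<l),\qquad Q_{kl}=\sum_{q=l}^{k-1}(\Delta_q-r_k^Ts_q)\quad(k>l).\tag{4.10}$$

*Case 1: both points are in stage $j$.* For $j\ge1$ and $i,i'\le N$,
$$r_{j,i}^Ts_{j,i'}=\rho^{2j}b_iw_{i'}\,\frac{t_{i'}-t_{i-1}}{t_{i'}-t_{i'-1}}.$$
This is at least $\rho^{2j}w_{i'}$ if $i\le i'$, and at most $0$ if $i>i'$. In stage $0$ we have $r_{0,N}^Ts_{0,N}\ge w_N$.

For the last residual, (4.8) gives $r_{j,N+1}^Ts_{j,N}\le c_2B\rho^{2j}w_N$. If $i'<N$, then $r_{j,N}^Ts_{j,i'}\le0$ and $\bar u_j^Ts_{j,i'}\ge0$. So (4.4) and (4.7) give
$$r_{j,N+1}^Ts_{j,i'}\le2\gamma^2B\rho^{2j}w_{i'}\le c_2B\rho^{2j}w_{i'}.$$
Consequently the term of (4.10) that belongs to $s_{j,i'}$ is at least $c'\rho^{2j}w_{i'}$, where $c'=\min\{1-\nu',\,\nu'-c_2B\}>0$. If $W\le2\theta$ is the sum of the weights $w_{i'}$ between the two points, then $Q_{kl}\ge c'\rho^{2j}W$.

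By (4.7), $\gamma\|x_l-x_k\|\le2\rho^jW$. For $i<N$, (4.2) gives
$$\|r_{j,i+1}-r_{j,i}\|\le\rho^j(b_i/T+b_{i+1}t_i)\le4\rho^j/N=4\rho^jw_i/\theta.$$
For $i=N$, (4.6) gives the bound $8\rho^j=8\rho^jw_N/\theta$. Hence
$$\|r_l-r_k\|^2+\gamma^2\|x_l-x_k\|^2\le C\rho^{2j}W^2\le C\rho^{2j}W,$$
which proves (4.9) in this case.

*Case 2: the points are in stages $j_1<j_2$.* Put $\Lambda=\sum_{j=j_1}^{j_2-1}\rho^{2j}$. By Case 1, the short steps in the stage of $x_k$ give nonnegative terms in (4.10). We estimate the other terms for each $j$ with $j_1\le j<j_2$.

Suppose first that $x_k$ is in stage $j_1$. By (4.6), $r_k^Ts_{j,N+1}\ge\beta\rho^{2j}$, so this long step contributes at least $(\beta-\nu)\rho^{2j}$. By (4.6) and (4.7), $r_k^Ts_{j+1,i}\ge0$ for the short steps of stage $j+1$. Together they contribute at least $-2\theta\rho^{2j}$. Thus
$$Q_{kl}\ge(\beta-\nu-2\theta)\Lambda\ge\tfrac12(\beta-\nu)\Lambda.$$

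Suppose next that $x_k$ is in stage $j_2$. Then $r_k^Te_{j+1}\le0$, so the long step $s_{j,N+1}$ contributes at least $\nu\rho^{2j}$. Since $r_k\perp e_j$, (4.6) and (4.7) give $r_k^Ts_{j,i}\le8\rho^{2j}w_i$ for the short steps of stage $j$. Thus
$$Q_{kl}\ge(\nu-16\theta)\Lambda\ge\tfrac12\nu\Lambda.$$

It remains to bound the right side of (4.9) by a multiple of $\Lambda$. By (4.6), $\|r_l-r_k\|^2\le64\Lambda$. By (4.7) and the definition of the long steps,
$$x_l-x_k=\sum_{j=j_1}^{j_2}(\xi_je_j+\zeta_jv_j),\qquad|\xi_j|\le C\rho^j/\gamma,\qquad|\zeta_j|\le C\rho^j.$$
The $e_j$ are orthonormal, so the squared norm of $\sum\xi_je_j$ is at most $C\Lambda/\gamma^2$. The same bound holds for $\sum\zeta_jv_j$, because $1-\rho\ge\gamma^2/2$ and
$$\Big(\sum_{j=j_1}^{j_2}\rho^j\Big)^2\le\frac2{1-\rho}\sum_{j=j_1}^{j_2}\rho^{2j}\le\frac{8\Lambda}{\gamma^2}.$$
Hence $\gamma^2\|x_l-x_k\|^2\le C\Lambda$. ∎

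**Theorem 4.1.** *Fix $0<c_1<c_2<1$. There are positive constants $\kappa_0,c_*,C$ with the following property. Let $\kappa=M/m\ge\kappa_0$ and $\bar k\ge1$. Then there are a $C^\infty$ map $F$ satisfying Assumption H in dimension $O(\bar k+\kappa)$, and a run of Algorithm 2.1, such that*
$$\min\Big\{\frac{\|F_k\|^2}{\|F_0\|^2},\ \frac{f_k-f_*}{f_0-f_*}\Big\}\ge c_*\exp\Big(-\frac{Ck}{\kappa N_\kappa}\Big),\qquad0\le k\le\bar k.\tag{4.11}$$
*The run has no restarts. All its steps satisfy (2.2), (2.3a) and (2.3b), and hence the strong Wolfe conditions.*

**Proof.** Take Problem 4.1 with $\gamma=2/(c_0\sqrt\kappa)$ and $K=\lceil1+\bar k/N+\gamma^{-2}\rceil$.

Let $0\le\mu<L$. By [13, Theorem 4], an $L$-smooth, $\mu$-strongly convex function with $f(x_k)=f_k$ and $\nabla f(x_k)=-r_k$ exists if and only if, for all $k,l$,
$$Q_{kl}\ge\frac1{2(1-\mu/L)}\Big(\frac{\|r_l-r_k\|^2}L+\mu\|x_l-x_k\|^2-\frac{2\mu}L(r_k-r_l)^T(x_l-x_k)\Big).$$
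Take $L=1/c_0$ and $\mu=c_0\gamma^2$. Then $\mu/L\le1/2$ and $(r_k-r_l)^T(x_l-x_k)=Q_{kl}+Q_{lk}\ge0$. So the condition follows from (4.9), and such a function $f$ exists.

We next make $f$ smooth. Its mollifications $f_\epsilon$ have Hessians between $\mu I$ and $LI$, and converge to $f$ locally in $C^1$. The points $x_k$ are distinct because the $f_k$ are. Choose smooth cutoff functions $\psi_k$ with disjoint compact supports, equal to $1$ near $x_k$. Add to $f_\epsilon$ the finite sum
$$\sum_k\psi_k(x)\big[f_k-f_\epsilon(x_k)-(r_k+\nabla f_\epsilon(x_k))^T(x-x_k)\big].$$
This restores all the data, and the Hessian of the sum tends uniformly to zero as $\epsilon\to0$. We obtain a $C^\infty$ interpolant, again denoted by $f$, with Hessian between $(\mu/2)I$ and $2LI$. The ratio of these bounds is $4L/\mu=\kappa$. By Lemma 4.1, the points form a run of Algorithm 2.1 for $F=\nabla f$.

Let $k\le\bar k$. The point $x_k$ lies in a stage $j\le1+k/N$. By (4.6), $\|F_k\|/\|F_0\|\ge\beta\rho^j/2$. At least $\gamma^{-2}$ long steps follow $x_k$, so
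$$f_k-f_*\ge\nu\rho^{2j}\,\frac{1-\rho^{2(K-j)}}{\gamma^2}\ge\frac{\nu\rho^{2j}}{2\gamma^2},\qquad f_0-f_*\le\frac{\|F_0\|^2}{\mu}\le\frac4{c_0\gamma^2}.$$
Now $\rho^2\ge e^{-2\gamma^2}$ and $\gamma^2=4/(c_0^2\kappa)$. By (4.1), $N\ge N_\kappa/3$ for large $\kappa$. These estimates give (4.11).

Finally, multiplying $f$ by a positive constant produces the prescribed $m$ and $M$. It changes neither the iterates nor the ratios in (4.11). ∎

Theorems 3.1 and 4.1 together give the main result.

**Corollary 4.1.** *Fix $0<c_1<c_2<1$, and let $\kappa$ be sufficiently large and $\varepsilon$ sufficiently small, in terms of $c_1,c_2$ only. Consider the worst case over all dimensions, all maps satisfying Assumption H, all starting points and all admissible steps. The number of iterations that Algorithm 2.1 needs to reach $\|F_k\|\le\varepsilon\|F_0\|$ is*
$$\Theta\Big(\kappa\,\frac{\log\kappa}{\log\log\kappa}\,\log\frac1\varepsilon\Big).$$
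*The same holds for the criterion $f_k-f_*\le\varepsilon(f_0-f_*)$. Both statements remain true if only strong Wolfe steps are allowed, or only steps satisfying (2.2) and (2.3b).*

## 5. Conclusions

The symmetric matrix (1.2) does not give sufficient descent, but a poor direction is repaired quickly. For Jacobians with spectrum in $[m,M]\subset(0,\infty)$ and Wolfe steps, the worst-case complexity exceeds the order $\kappa\log(1/\varepsilon)$ of steepest descent by a factor of exact order $\log\kappa/\log\log\kappa$. Restoring the rank-one term of the memoryless BFGS matrix removes this factor at the cost of a few vector operations.

Our worst-case problems have a dimension that grows with $\kappa$ and with the number of iterations. The worst case in a fixed dimension remains open, as does the complexity of Algorithm 2.2 for indefinite Jacobians.

## References

[1] J.K. Liu, Y.M. Feng, "A norm descent derivative-free algorithm for solving large-scale nonlinear symmetric equations", J. Comput. Appl. Math., 2018, doi:10.1016/j.cam.2018.05.006.

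[2] J.K. Liu, S.J. Li, "New three-term conjugate gradient method with guaranteed global convergence", Int. J. Comput. Math., Vol. 91, pp. 1744–1754, 2014.

[3] D. Li, M. Fukushima, "A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations", SIAM J. Numer. Anal., Vol. 37, pp. 152–172, 1999.

[4] D.H. Li, X.L. Wang, "A modified Fletcher–Reeves-type derivative-free method for symmetric nonlinear equations", Numer. Algebra Control Optim., Vol. 1, pp. 71–82, 2011.

[5] W.J. Zhou, D.M. Shen, "Convergence properties of an iterative method for solving symmetric non-linear equations", J. Optim. Theory Appl., Vol. 164, pp. 277–289, 2015.

[6] H. Su, L. Zhang, J. Zhao, "First-order optimization under uniform nondegeneracy: geometry, computation, and information", arXiv:2609.06946, 2026.

[7] A. Perry, "A class of conjugate gradient algorithms with a two-step variable metric memory", Discussion Paper 269, Northwestern University, 1977.

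[8] D.F. Shanno, "Conjugate gradient methods with inexact searches", Math. Oper. Res., Vol. 3, pp. 244–256, 1978.

[9] S. Das Gupta, R.M. Freund, X.A. Sun, A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses", arXiv:2301.01530, 2023.

[10] L. Ding, Q. Jin, J. Yang, B. Zhou, "On the complexity of BFGS method for smooth convex optimization without strong convexity", arXiv:2608.16009, 2026.

[11] M.J.D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", SIAM–AMS Proc., Vol. 9, pp. 53–72, 1976.

[12] R.H. Byrd, J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", SIAM J. Numer. Anal., Vol. 26, pp. 727–739, 1989.

[13] A.B. Taylor, J.M. Hendrickx, F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods", Math. Program., Vol. 161, pp. 307–345, 2017.
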